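# Limits of set packing subroutines for k-set cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Athanassopoulos, Caragiannis and Kaklamanis improved the approximation ratio of $k$-set cover, for large $k$, from $H_k-0.5$ to $H_k-0.5902$ by calling an approximate set packing algorithm once for each large set size. We bound how much more packing can give in two settings.

In the first, an arbitrary randomized algorithm on $n$ elements reaches the large sets only through $o(n)$ calls to a subroutine with the same guarantee. On instances containing all sets of at most five elements, their phases gain $0.0902$ over greedy for large $k$, and no such algorithm gains more than $0.1099$ in the worst case. For a family of weaker subroutines, their phases are optimal on these instances.

In the second, the phases are kept but compute maximum packings. We determine the worst-case ratio for every $k\ge7$. It approaches $H_k-0.6557$, and it approaches $H_k-0.7966$ if all phases are restricted and exact and the final phase is optimal. Polynomial-time local search already attains the first constant. Together with a phase of Fürer and Yu it gives ratio $H_{k+1}-0.7056$, improving their $H_k-0.6402$ for large $k$.

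## 1 Introduction

In set cover we are given a set $V$ of $n$ elements and a collection $\mathcal S$ of subsets of $V$, and we look for the fewest members of $\mathcal S$ whose union is $V$. In $k$-set cover, all members have at most $k$ elements. We treat $k$ as a constant and take $\mathcal S$ to be closed under subsets, so that covers can be viewed as partitions.

Call a member of $\mathcal S$ consisting of $i$ uncovered elements an *$i$-set*, and a collection of disjoint sets a *packing*. The greedy algorithm selects a maximal packing of $i$-sets for $i=k,\dots,1$ and has ratio $H_k$ [11, 13]. On the negative side, Trevisan [15] proved hardness of approximation within $\ln k-O(\ln\ln k)$.

Several papers have increased the constant $c$ in ratios of the form $H_k-c$. Duh and Fürer [5] obtained $c=1/2$ by treating small sets separately, and Levin [12] obtained $0.5026$. Athanassopoulos, Caragiannis and Kaklamanis [1] turned to the large sets. For each $i\ge6$ they compute the packing with the $\frac{2-\varepsilon}{i}$-approximation algorithm of Hurkens and Schrijver [9], which gives $c\approx0.5902$ for large $k$. Fürer and Yu [6] extended packing to smaller sizes and reached $0.6402$, the best published value that we know of.

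Set packing has progressed since then. Sviridenko and Ward [14] obtained ratio $3/(i+2)$, and Cygan [4] obtained $3/(i+1)-\varepsilon$. Hajiaghayi and Mittal [8] showed that the best polynomial-time ratio is $(4+o(1))/i$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. One may therefore hope to improve on [1] by using the subroutine more cleverly, or by using a better subroutine. We prove lower bounds for both.

For the first, we allow adaptive calls on arbitrary subsets of $V$, randomization, and unlimited computation on the answers. On instances whose small sets are all present, $o(n)$ such calls improve the guarantee of the phases of [1] by less than $0.02$. For weaker subroutines they do not improve it at all. Even $n^a$ calls to a $(c/i)$-approximate subroutine leave the ratio at $H_k-O(1)$, when $a$ and $c$ do not depend on $k$.

For the second, we determine the ratios of four phase algorithms with exact packing subroutines. For the algorithm of [1], exact packing is better than polynomial-time local search by only $O(1/k)$.

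Our main observation is that the dual constraints of the factor-revealing LP of [1] can be read in both directions. A sequence that satisfies them proves an upper bound for the phases. For subroutines of ratio about $2/i$ or less, a sequence that satisfies the reverse inequalities defines an instance that is hard for every black-box algorithm.

The closest earlier lower bound is the tight example of Fürer and Yu [6]. It concerns their particular algorithm and relies on poor local optima of its subroutine. Gupta, Lee and Li [7] give lower bounds for local search in weighted $k$-set cover, and Indyk et al. [10] give query lower bounds under a different type of access. Layered examples go back to Johnson [11], and hiding a random solution is a standard device in oracle lower bounds.

Section 2 describes the algorithms and states the results. Section 3 contains the lemmas, and Section 4 the proofs of the theorems. Section 5 discusses their scope.

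## 2 Algorithm description

We first recall the results that we use. Throughout, $U_i$ is the set of elements uncovered when phase $i$ starts, $n_i=|U_i|$, and $t_i$ is the number of sets selected in that phase. Ratios are suprema over all instances and all permitted executions.

Semi-local optimization for 3-set cover repeatedly deletes at most one 3-set, inserts at most two, and covers the other elements optimally by 2-sets and 1-sets. A step is accepted if it gives fewer sets, or equally many sets and fewer 1-sets.

**Theorem 1 (Duh and Fürer [5]).** *Let a semi-local optimum have $b_j$ $j$-sets. Then $b_1$ is the least number of 1-sets in any partition, and $b_1+b_2\le\mathrm{OPT}$. Hence its size is at most $(b_1+\mathrm{OPT}+n)/3$.*

Let $\sigma(U)$ be the least number of 1-sets in a partition of $U$ into members of $\mathcal S$. A packing in $U$ is *safe* if removing its elements leaves $\sigma$ unchanged. A *restricted phase* selects an inclusion-maximal safe packing of $i$-sets.

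**Algorithm $\mathrm{PRSLI}_{k,5}$ [1].**

- For $i=k,\dots,6$, select a maximal $\frac{2-\varepsilon}{i}$-approximate packing of $i$-sets.
- Run restricted phases for $i=5,4$.
- Cover the rest by semi-local optimization, using sets of size at most 3.

Put
$$R_k=1+\sum_{j=6}^k\frac1{2\lfloor j/2\rfloor+1}.$$
For odd $k\ge7$, the bound proved in [1] is $47/60+R_k+\varepsilon$. With greedy phases in place of packing phases, $R_k$ is replaced by $1+H_k-H_5$. The difference tends to $47/60-\ln2\approx0.0902$.

**Theorem 2 (Fürer and Yu [6, Theorem 4]).** *A safe packing of 4-sets with at least $7/16$ times the maximum size of such a packing can be computed in polynomial time.*

**Theorem 3 (from Berman and Fürer [2], Sviridenko and Ward [14]).** *For fixed $i$ and $\varepsilon>0$, local search finds in polynomial time a maximal packing $\Pi$ of $i$-sets with the following property. In every packing of $i$-sets, at most $(1+\varepsilon)|\Pi|$ members intersect at most two members of $\Pi$.*

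To obtain this form, view the members in question as edges or loops of a multigraph on $\Pi$. If there are more than $(1+\varepsilon)|\Pi|$ of them, then [2, Lemma 3.2] gives a connected subgraph with two cycles and $O(\varepsilon^{-1}\log n)$ edges. Exchanging its vertices for its edges enlarges $\Pi$. The color-coding procedure of [14, Sections 4 and 5] finds such an improvement in polynomial time whenever one with $O(\log n)$ edges exists.

### Black-box algorithms

Fix $1\le\ell<k$, ratios $\rho_{\ell+1},\dots,\rho_k\in(0,1]$, and $0<\varepsilon<1$. A *black-box algorithm* knows $V$ and all members of $\mathcal S$ of size at most $\ell$. It learns about larger members only through calls. A call specifies $X\subseteq V$ and a size $\ell<i\le k$. It returns a maximal packing of $i$-element members of $\mathcal S$ inside $X$, of at least $(1-\varepsilon)\rho_i$ times the maximum size. The algorithm may be randomized, has unlimited time, and may even guess sets that it has not seen.

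An instance is *$\ell$-complete* if $\mathcal S$ contains every subset of $V$ with at most $\ell$ elements. Small sets cause no difficulty on such instances, so they isolate the effect of the packing phases. Every instance is 1-complete.

**Algorithm $\mathrm P_{k,\ell}$.** For $i=k,\dots,\ell+1$, make the call $(U_i,i)$ and select the answer. Split the remaining elements into $\lceil n_\ell/\ell\rceil$ sets.

We say that $q(n)$ calls *cannot beat* $R$ if the following holds for every $\varepsilon$, every $\gamma>0$, and every algorithm making at most $q(n)$ calls. For all large $N$, there are an $\ell$-complete instance with $n=kN$ and $\mathrm{OPT}=N$, and a valid subroutine, for which the algorithm finds a cover of size at most $(R-\gamma)N$ with probability at most $\gamma$.

Our first result identifies subroutines for which the phases of [1] are optimal.

**Theorem 4.** *Let $\rho_i=1/\tau_i$ for integers $(i+1)/2\le\tau_i\le i$. Define $y_1=\dots=y_\ell=1/\ell$ and*
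$$\tau_iy_i+(i-\tau_i)y_{i-1}=1\qquad(\ell<i\le k),$$
*and put $Y=\sum_{j=1}^ky_j$. On $\ell$-complete instances, $\mathrm P_{k,\ell}$ uses at most $(Y+\varepsilon)\mathrm{OPT}+1$ sets, and $o(n)$ calls cannot beat $Y$.*

The parameters of [1] lie just outside this range, and for them we lose less than $0.02$.

**Theorem 5.** *Let $\ell=5$ and $\rho_i=2/i$. On 5-complete instances, $\mathrm P_{k,5}$ uses at most $(R_k+\varepsilon)\mathrm{OPT}+1$ sets, and $o(n)$ calls cannot beat*
$$R_k-\left(2\ln2-\tfrac{41}{30}\right)>R_k-0.0197.$$

The same construction handles stronger subroutines and polynomially many calls.

**Theorem 6.** *Let $0\le\delta<1$ and $\rho_i=\min\{1,\delta+\ell/i\}$. Then $o(n^\ell)$ calls cannot beat $(1-\delta)(H_{k+\ell}-H_\ell)$. For $\delta=0$ this is tight up to an additive 2, since $k-\ell$ calls suffice for ratio $H_k-H_\ell+2$.*

In particular, even a $0.99$-approximate subroutine leaves the ratio at $\Omega(\log k)$ for fixed $\ell$ and $o(n^\ell)$ calls.

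### Phases with maximum packings

We consider four algorithms, with progressively stronger treatment of small sets.

- $\mathrm{MAX}_1$ is $\mathrm{PRSLI}_{k,5}$ with maximum packings in phases $k,\dots,6$.
- $\mathrm{MAX}_2$ also uses Theorem 2 in phase 4, extending its output to a maximal safe packing.
- $\mathrm{MAX}_3$ selects a maximum safe packing in each phase $k,\dots,4$ and ends with semi-local optimization.
- $\mathrm{MAX}_4$ is $\mathrm{MAX}_3$ with an optimal 3-set cover at the end.

Let $\lambda=\int_0^1(1-e^{-v})\,dv/v$. The parameters of the four algorithms are:

| | $m$ | $\alpha$ | $\kappa$ |
|---|---|---|---|
| $\mathrm{MAX}_1$ | 5 | $107/60$ | $\lambda+9-20/e-107/60\approx0.6557$ |
| $\mathrm{MAX}_2$ | 5 | $26/15$ | $\lambda+9-20/e-26/15\approx0.7057$ |
| $\mathrm{MAX}_3$ | 3 | $4/3$ | $\lambda+2/3-2/e\approx0.7275$ |
| $\mathrm{MAX}_4$ | 2 | $1$ | $\lambda\approx0.7966$ |

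**Theorem 7.** *Let $k\ge7$, and define $z_k=0$ and $z_{i-1}=(1-z_i)/(i-1)$. Each of the four algorithms has ratio exactly*
$$\alpha+\sum_{i=m+1}^kz_i=H_k-\kappa+O(k^{-2}).$$
*The lower bound holds on instances where each phase $i>m$ has a unique maximum packing, and this packing is safe.*

A maximum packing meets every approximation guarantee, and no local search can enlarge it. Thus no analysis of these phases that uses only such properties can beat Theorem 7. For the first two algorithms, the constant is attainable in polynomial time.

**Theorem 8.** *For fixed $k\ge6$ and $\varepsilon>0$, replace the maximum packings in $\mathrm{MAX}_1$ or $\mathrm{MAX}_2$ by the packings of Theorem 3. The resulting polynomial-time algorithm has ratio at most*
$$\alpha+\sum_{i=6}^k\int_0^1u^{i-1}e^{u-1}\,du+\varepsilon\le H_{k+1}-\kappa+\varepsilon.$$

**Table 1.** Polynomial-time guarantees, with $\varepsilon$ omitted, and the exact ratios of Theorem 7. Theorem 8 is applied to $\mathrm{MAX}_2$.

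| $k$ | [1] | [6] | Thm. 8 | $\mathrm{MAX}_1$ | $\mathrm{MAX}_2$ | $\mathrm{MAX}_3$ | $\mathrm{MAX}_4$ |
|---|---|---|---|---|---|---|---|
| 7 | 2.0690 | 2.0190 | 2.0057 | 1.9500 | 1.9000 | 1.8750 | 1.8056 |
| 10 | 2.3802 | 2.3302 | 2.3106 | 2.2780 | 2.2280 | 2.2062 | 2.1371 |
| 20 | 3.0305 | 2.9779 | 2.9386 | 2.9433 | 2.8933 | 2.8715 | 2.8024 |
| limiting $c$ | 0.5902 | 0.6402 | 0.7057 | 0.6557 | 0.7057 | 0.7275 | 0.7966 |

## 3 Analysis through dual weights

### Weights as an upper bound

Let $N=\mathrm{OPT}$, and suppose that all phases so far selected maximal packings. The optimal partition then induces on $U_i$ at most $N$ parts, each of size at most $i$. So $n_i\le iN$, and at least $n_i-(i-1)N$ of these parts are $i$-sets. A subroutine of ratio $(1-\varepsilon)/\tau_i$ therefore gives
$$n_{i-1}=n_i-it_i,\qquad \tau_it_i\ge n_i-(i-1+\varepsilon)N.\tag{1}$$
The following lemma is weak duality for the packing constraints of the LP in [1], after aggregating its variables.

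**Lemma 1.** *Suppose that nonnegative numbers $n_i,t_i,N,\varepsilon$ satisfy (1) for $\ell<i\le k$, and that $n_k\le kN$. If $1\ge y_\ell\ge\dots\ge y_k\ge0$ and*
$$\tau_iy_i+(i-\tau_i)y_{i-1}\ge1\qquad(\ell<i\le k),\tag{2}$$
*then*
$$\sum_{i=\ell+1}^kt_i\le N\sum_{i=\ell+1}^ky_i+y_\ell(\ell N-n_\ell)+\varepsilon N.$$

*Proof.* By (2), $t_i\le y_{i-1}it_i-(y_{i-1}-y_i)\tau_it_i$. Substituting (1) and rearranging gives
$$t_i\le y_iN+y_{i-1}\big((i-1)N-n_{i-1}\big)-y_i(iN-n_i)+\varepsilon N(y_{i-1}-y_i).$$
The sum over $i$ telescopes, and $y_k(kN-n_k)\ge0$. ∎

### Weights as a hard instance

Now take weights $1/\ell\ge y_1\ge\dots\ge y_k>0$. Let $V$ consist of $k$ layers of $N$ elements, and give weight $y_j$ to each element of layer $j$. We use three terms:

- A set is *light* if it has at most $k$ elements and weight at most 1.
- A set is *transversal* if it meets each layer at most once.
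- An element is *$i$-small* if its weight is at most $1/i$.

Any $i$ elements that are $i$-small form a light set. In a transversal set of size $i$, the $r$-th lightest element has weight at most $y_{i-r+1}$.

Partition $V$ uniformly at random into $N$ transversal sets of size $k$, called *columns*. Let $\mathcal S$ consist of the light sets and the subsets of columns. This instance is $\ell$-complete and has $\mathrm{OPT}=N$, whereas a cover by light sets needs at least $N\sum_jy_j$ sets.

**Lemma 2.** *Suppose that for every $\ell<i\le k$:*

*(a) $y_i\le1/i$;*

*(b) the union of any $\nu$ disjoint transversal sets of size $i$ contains $\lfloor\rho_i\nu\rfloor$ disjoint light sets of size $i$.*

*Then $o(n)$ calls cannot beat $Y=\sum_jy_j$. If also $y_{i-\ell}\le1/i$ for all these $i$, then $o(n^\ell)$ calls cannot beat $Y$.*

*Proof.* For each possible call $(X,i)$, fix a maximum packing $\Pi$ of light $i$-sets in $X$, independently of the columns. The subroutine answers as follows.

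- If $|\Pi|\ge1/\varepsilon$, it extends $\Pi$ to a maximal packing, trying the subsets of $X$ in a fixed order. Let $Z$ consist of the $i$-small elements of $X$ not covered by $\Pi$.
- If $|\Pi|<1/\varepsilon$, it returns a maximum packing. This is $\Pi$ if possible, and otherwise the first one in a fixed order. Let $Z$ consist of all $i$-small elements of $X$.

Fewer than $i$ of the $i$-small elements of $X$ are missed by $\Pi$. In both cases, therefore, $|Z|\le K:=k(1+1/\varepsilon)$.

We check the approximation guarantee in the first case. Let a maximum packing in $X$ have $\nu_1$ light sets and $\nu_2$ others. The others are transversal, so (b) gives $|\Pi|\ge\nu_1+\lfloor\rho_i\nu_2\rfloor$. Hence
$$\rho_i(\nu_1+\nu_2)<|\Pi|+1\le(1+\varepsilon)|\Pi|,$$
and the answer is valid.

By (a), every non-light $i$-set contains an $i$-small element. In the first case, every set that can be added to $\Pi$ is non-light and so meets $Z$. In the second case, every non-light $i$-set in $X$ meets $Z$. Thus the answer is determined by the columns through $Z$.

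Fix the random bits of an algorithm making $q=o(n)$ calls, and reveal these columns to it at each call. At most $qK$ columns are revealed. Conditioned on them, the other columns form a uniformly random partition of the remaining elements into transversal sets.

Suppose that the output has a non-light set not contained in a revealed column. This set has at least two elements, so it belongs to $\mathcal S$ with conditional probability at most $1/(N-qK)=o(1)$. If the output has no such set, then all unrevealed columns must be covered by light sets. This takes at least $(N-qK)Y=(Y-o(1))N$ sets.

For the last claim, the additional hypothesis says that every non-light $i$-set has at least $\ell+1$ elements that are $i$-small. The answer is therefore $\Pi$ unless $\ell+1$ elements of $Z$ lie in one column. Consider the execution in which every answer is $\Pi$. It does not depend on the columns, and the real execution differs from it with probability at most $qK^{\ell+1}N^{-\ell}=o(1)$. If its output covers $V$, then it either has at least $YN$ sets or includes a non-light set. Such a set belongs to $\mathcal S$ with probability at most $1/N$.

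In both claims, averaging over the random bits gives a fixed choice of columns on which the algorithm succeeds with probability $o(1)$. ∎

### Restricted phases

The next lemma uses the alternating path argument familiar from packings by edges and triangles [3]; see also [5, 6].

**Lemma 3.** *If a partition $P$ of $U$ has more than $\sigma(U)$ 1-sets, then one of the following repairs decreases their number:*

*(i) replace a 1-set and $r\ge0$ 2-sets by $r+1$ 2-sets, taking one element from another part;*

*(ii) replace a 1-set and $r\ge1$ 2-sets by a 3-set and $r-1$ 2-sets.*

*Proof.* Let $Q$ be a partition with $\sigma(U)$ 1-sets, and let $\pi$ be a permutation whose cycles are the parts of $Q$. If $u$ lies in a 2-set of $P$, write $u'$ for its mate. From each 1-set $\{v_0\}$ of $P$, follow the walk
$$v_0,\quad u_0=\pi(v_0),\quad v_1=u_0',\quad u_1=\pi(v_1),\quad\dots$$
until some $u_r$ is not in a 2-set of $P$.

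The map $v\mapsto\pi(v)'$ is injective and never returns the start of a walk. So the elements $v_j$ are distinct, both within each walk and across walks. All walks are therefore finite. There are more walks than fixed points of $\pi$, so in some walk no $v_j$ is a fixed point.

If this walk repeats no element, the 2-sets $\{v_j,u_j\}$ give repair (i).

Otherwise, consider its first repetition. It cannot be of the form $v_r=u_s$, since then $u_{r-1}=v_{s+1}$ would be an earlier repetition. As $\pi$ is injective, it has the form $u_r=v_s$ with $s<r$. The distinct elements $v_r,v_s,u_s$ lie in one part of $Q$ and thus form a 3-set. Together with the sets $\{v_j,u_j\}$ for $j<r$, $j\ne s$, it gives repair (ii). ∎

Repairs do not increase the number of parts, so some optimal partition of $U$ has $\sigma(U)$ 1-sets. For $j\ge3$, write
$$E_j(P)=\sum_{C\in P}\max\{|C|-j,0\}.$$

**Lemma 4.** *Let $i\ge4$, and let $P$ be a partition of $U_i$ with $\sigma(U_i)$ 1-sets and parts of size at most $i$. After a restricted phase $i$, there is a partition $P'$ of $U_{i-1}$ with the same number of 1-sets and parts of size at most $i-1$, such that*
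$$|P'|\le|P|,\qquad E_j(P')\ge E_j(P)-it_i\quad(j\ge3).$$

*Proof.* Delete the $it_i$ covered elements from $P$ one at a time. Suppose that $s$ deletions turn a 2-set into a 1-set. These do not change $E_j$, so $E_j$ falls by at most $it_i-s$.

The packing is safe, so at most $s$ repairs restore the original number of 1-sets. Each repair lowers $E_j$ by at most one and creates only sets of size at most 3. The resulting partition has no part of size $i$, because such a part could be added safely to the packing. ∎

For $\mathrm{MAX}_1$ and $\mathrm{MAX}_2$, define the charges
$$(\alpha_0,\dots,\alpha_5)=\left(0,\,1,\,1,\,\tfrac43,\,\alpha-\tfrac15,\,\alpha\right).$$
We restate the bounds of [1, 5, 6] for small sets in terms of these charges.

**Lemma 5.** *For any partition $P$ of $U_5$, the last three phases of $\mathrm{MAX}_1$ or $\mathrm{MAX}_2$ use at most $\sum_{C\in P}\alpha_{|C|}$ sets.*

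*Proof.* Let $P$ have $a_j$ $j$-sets. Repairs do not increase the total charge, so we may assume $a_1=\sigma(U_5)$. Apply Lemma 4 in phases 5 and 4, obtaining $P'$ and $P''$. Then
$$5t_5\ge a_5,\qquad E_3(P')\ge a_4+2a_5-5t_5,\qquad 4t_4\ge E_3(P').$$
The 4-sets of $P'$ form a safe packing of size $E_3(P')$. Thus $t_4\ge\rho E_3(P')$, with $\rho=1/4$ for $\mathrm{MAX}_1$ and, by Theorem 2, with $\rho=2/5$ for $\mathrm{MAX}_2$. It follows that
$$2t_5+t_4\ge\rho(a_4+2a_5)+(2-5\rho)t_5\ge\rho(a_4+a_5)+\tfrac25a_5.$$
By Theorem 1 and $|P''|\le|P|$, the number of sets used is at most
$$t_5+t_4+\frac{a_1+|P|+n_3}{3}=\frac{a_1+|P|+n_5-(2t_5+t_4)}3.$$
Substituting the previous inequality gives the stated charges, with $\alpha=28/15-\rho/3$. ∎

Since $\alpha\ge26/15$, these charges satisfy
$$\alpha_j+(5-j)y\le\alpha\qquad(0\le j\le5,\ 0\le y\le6/35).\tag{3}$$

## 4 Proofs of main theorems

*Proof of Theorem 4.* We show by induction that $1/(i+1)\le y_i\le1/i$ for $i\ge\ell$. This holds for $i=\ell$. If $1/i\le y_{i-1}\le1/(i-1)$, the recurrence gives
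$$\frac1i\ge y_i\ge\frac{\tau_i-1}{\tau_i(i-1)}\ge\frac1{i+1},$$
where the last inequality is equivalent to $2\tau_i\ge i+1$. In particular, the sequence is positive and nonincreasing.

By Lemma 1, the phases select at most $(Y+\varepsilon)N-n_\ell/\ell$ sets. Adding the last $\lceil n_\ell/\ell\rceil$ sets proves the upper bound.

For the lower bound, only condition (b) of Lemma 2 remains to be checked. Form $\lfloor\nu/\tau_i\rfloor$ groups of $\tau_i$ transversal sets. In each group, take the lightest element of every set, and the second lightest element of $i-\tau_i<\tau_i$ of the sets. These $i$ elements have total weight at most $\tau_iy_i+(i-\tau_i)y_{i-1}=1$. ∎

*Proof of Theorem 5.* Put $w_j=1/(2\lfloor j/2\rfloor+1)$ for $j\ge5$. Then $w_i+w_{i-1}\ge2/i$ for $i\ge6$. Lemma 1, applied to this sequence with $\tau_i=i/2$, gives the upper bound as above.

For the lower bound, take $y_1=\dots=y_4=1/5$ and
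$$y_{2r-1}=\frac1r-\frac1{2r+1},\qquad y_{2r}=\frac1{2r+1}\qquad(r\ge3).$$
For $j\ge5$ we have $1/(j+1)\le y_j\le1/j$. So the sequence is nonincreasing and satisfies (a).

To check (b), take the two lightest elements of each transversal set. If $i=2r$, the elements taken from any $r$ sets have weight at most $r(y_{2r}+y_{2r-1})=1$. If $i$ is odd, then $y_{i-1}=1/i$, so all $2\nu$ elements are $i$-small. In either case we obtain $\lfloor2\nu/i\rfloor$ disjoint light $i$-sets.

Finally,
$$R_k-\sum_{j=1}^ky_j\le\sum_{r\ge3}\left(\frac1{2r-1}-\frac1r+\frac1{2r+1}\right)=2\ln2-\frac{41}{30},$$
and Lemma 2 completes the proof. ∎

*Proof of Theorem 6.* Take $y_j=(1-\delta)/(j+\ell)$. Then $y_i\le y_{i-\ell}\le1/i$. The $r$-th lightest element of a transversal $i$-set is $i$-small whenever $r\le\delta i+\ell+1$. Hence every such set contains at least $\rho_ii$ elements that are $i$-small, which gives (b). The lower bound follows from Lemma 2.

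For the upper bound, select maximal packings for $i=k,\dots,\ell+1$. Lemma 1 with $\tau_i=i$, $y_i=1/i$ and $\varepsilon=0$ bounds their total size by $(H_k-H_\ell+1)N$. The remaining instance is known to the algorithm, and exhaustive search covers it with at most $N$ sets. ∎

*Proof of Theorem 7.* Downward induction gives $1/(i+1)\le z_i\le1/i$ for $i<k$. So $z$ is nonincreasing and satisfies (2) with $\tau_i=1$. Since $k\ge7$, we also have $z_5=(1-z_6)/5\le6/35$.

**Upper bound.** For $\mathrm{MAX}_1$ and $\mathrm{MAX}_2$, Lemma 1 bounds the cost of the packing phases by
$$N\sum_{i=6}^kz_i+z_5(5N-n_5).$$
Apply Lemma 5 to the optimal partition restricted to $U_5$. By (3), the remaining phases cost at most $\alpha N-z_5(5N-n_5)$. The sum is the claimed bound.

For $\mathrm{MAX}_3$ and $\mathrm{MAX}_4$, start from an optimal partition with $\sigma=\sigma(V)$ 1-sets. Lemma 4 gives, for each $3\le i\le k$, a partition $P_i$ of $U_i$ with $\sigma$ 1-sets and at most $M=N-\sigma$ other parts, all of size at most $i$. Put $n_i'=n_i-\sigma$. The $i$-sets of $P_i$ form a safe packing, so $t_i\ge n_i'-(i-1)M$ for $i\ge4$. Lemma 1, applied to $n_i'$ and $M$, yields
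$$\sum_{i=4}^kt_i\le M\sum_{i=4}^kz_i+z_3(3M-n_3').$$
By Theorem 1, semi-local optimization uses at most
$$\sigma+\tfrac13(M+n_3')\le\sigma+\tfrac43M-z_3(3M-n_3')$$
sets, because $z_3\le1/3$ and $n_3'\le3M$. An optimal final phase uses at most
$$|P_3|\le\sigma+\min\{M,n_3'/2\}\le\sigma+(1-2z_3)M+z_3n_3'$$
sets. In both cases the total is at most $\sigma+M(\alpha+\sum_{i>m}z_i)$, which proves the upper bound.

**Base instances.** Let $N$ be a multiple of 60. The instance $I_m$ has $N$ disjoint sets of size $m$, again called columns, and some further sets called *rows*. Its sets are the subsets of columns and rows. The first two elements of each column lie in no row.

- For $\mathrm{MAX}_4$, there are no rows.
- For $\mathrm{MAX}_3$, the third elements of the columns are partitioned into rows of size 3.
- For $\mathrm{MAX}_2$, the third, fourth and fifth elements are partitioned into rows of sizes 3, 5 and 5, respectively.
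- For $\mathrm{MAX}_1$, these sizes are 3, 4 and 5.

The rows and the $N$ remaining pairs form a cover of size $\alpha N$. We check that the algorithm may return this cover.

The rows of size 5, and then those of size 4, form maximal safe packings. For $\mathrm{MAX}_2$, no 4-set remains in phase 4. In the semi-local phase there are $3N$ elements, and a partition with $b_1$ 1-sets and $b_3$ 3-sets has $(3N+b_1-b_3)/2$ parts. Our cover has no 1-sets, so an improvement must raise $b_3$ by at least two. It must therefore insert two 3-sets and delete none. This is impossible, since every 3-set meets a row.

**Lifting to size $k$.** Fix an integer $s\ge1$, and define
$$x_m=1,\qquad x_i=\frac{1-x_{i-1}}{i(1+1/s)-1}\quad(m<i\le k).$$
Choose $N$ so that all $x_iN/s$ are integers. We construct instances $I_i$ in which $x_iN$ columns have size $i$ and the others have size $i-1$.

The instance $I_{i-1}$ has $(1-x_{i-1})N\ge x_iN$ columns of size $i-2$. Add two new elements to each of $x_iN$ of them, and call these columns *long*. Add one new element to each of the other columns of size $i-2$. The number of new elements is
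$$(1-x_{i-1}+x_i)N=i(1+1/s)x_iN.$$

We partition them into $(1+1/s)x_iN$ new rows of size $i$. Split the long columns into groups of $s$, and assign $s+1$ rows to each group. Place the two new elements of the $j$-th column of a group in rows $j$ and $j+1$ of that group. Fill the remaining places arbitrarily with the other new elements.

The only $i$-sets of $I_i$ are the new rows and the long columns. Their intersection graph is a disjoint union of paths, each beginning and ending with a row. Hence the new rows form the unique maximum packing, and removing their elements leaves exactly $I_{i-1}$. The packing is safe because every column retains at least two elements.

On $I_k$, the algorithm may thus use $N\big(\alpha+(1+1/s)\sum_{i>m}x_i\big)$ sets, whereas $\mathrm{OPT}\le N$. Let $s\to\infty$. The limits of the $x_i$ satisfy $(i-1)x_i=1-x_{i-1}$, and so
$$x_i=x_i\big(z_i+(i-1)z_{i-1}\big)=z_{i-1}+x_iz_i-x_{i-1}z_{i-1}.$$
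Since $x_m=1$ and $z_k=0$, summation gives $\sum_{i>m}x_i=\sum_{i>m}z_i$. This matches the upper bound.

**Asymptotics.** Put $p_i=\int_0^1u^{i-1}e^{u-1}\,du$. Integration by parts gives
$$p_i+(i-1)p_{i-1}=1.\tag{4}$$
Hence $|z_{i-1}-p_{i-1}|=|z_i-p_i|/(i-1)$. As $|z_k-p_k|\le1/k$, we obtain
$$\sum_{i=m+1}^kz_i=\sum_{i=m+1}^{k-1}p_i+O(k^{-2}).$$
The inequalities $0\le e^{u-1}-u\le(1-u)^2/2$ show that $0\le p_i-\frac1{i+1}=O(i^{-3})$. Moreover,
$$\sum_{i\ge1}\left(p_i-\frac1{i+1}\right)=\int_0^1\frac{e^{u-1}-u}{1-u}\,du=1-\lambda.$$
Consequently,
$$H_k-\lambda-O(k^{-2})\le\sum_{i=1}^{k-1}p_i\le H_k-\lambda.\tag{5}$$
Thus $\kappa=\lambda+p_1+\dots+p_m-\alpha$. From $p_1=1-1/e$ and (4), the sum $p_1+\dots+p_m$ equals $1$, $2-2/e$ and $9-20/e$ for $m=2$, $3$ and $5$, respectively. ∎

*Proof of Theorem 8.* The integral representation shows that $p_i$ is decreasing and convex in $i$. By (4), $p_5=0.1708\ldots<6/35$ and $p_6=0.1455\ldots$.

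Fix an optimal partition. For $i\ge6$, let $g_i$ count its parts that have $i$ elements in $U_i$ and lose at most two of them in phase $i$. Theorem 3 gives $t_i\ge g_i/(1+\varepsilon)\ge g_i-\varepsilon N$. Put $\mu_i=p_{i-1}-p_i$. By (4),
$$t_i=p_{i-1}it_i-\mu_it_i\le p_{i-1}it_i-\mu_ig_i+\varepsilon\mu_iN.$$

Accordingly, charge each optimal part $p_{i-1}$ for every element that it loses in phase $i$, and refund $\mu_i$ if it is counted in $g_i$. At the end, charge it $\alpha_j$ if it has $j$ elements in $U_5$. By Lemma 5 and $\sum_i\mu_i\le1$, the size of the cover is at most the total charge plus $\varepsilon N$.

Define $\varphi(5)=\alpha$ and $\varphi(j)-\varphi(j-1)=p_{\max\{j,5\}}$ for $j\ge1$. We claim that a part with $j$ elements in $U_i$ is charged at most $\varphi(j)$ from phase $i$ onward. For $i=5$, this is (3). Let $i\ge6$, and suppose that the part keeps $j'$ elements after phase $i$. Maximality of the packings gives $j\le i$ and $j'\le i-1$.

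- If $j<i$, every increment of $\varphi$ between $j'$ and $j$ is at least $p_{i-1}$. The phase therefore charges at most $\varphi(j)-\varphi(j')$.
- If $j=i$ and $j'\ge i-2$, the charge after the refund is $p_i$ or $p_i+p_{i-1}$. This is exactly $\varphi(i)-\varphi(j')$.
- If $j=i\ge7$ and $j'\le i-3$, convexity gives $3p_{i-1}\le p_i+p_{i-1}+p_{i-2}$. All lower increments are at least $p_{i-1}$, so the phase charges at most $\varphi(i)-\varphi(j')$.
- If $j=i=6$ and $j'\le3$, the entire remaining charge is $\alpha_{j'}+(6-j')p_5\le1+5p_5<1.86<\varphi(6)$.

The claim follows by induction. Every optimal part is therefore charged at most $\varphi(k)=\alpha+\sum_{i=6}^kp_i$, which is at most $H_{k+1}-\kappa$ by (5). ∎

## 5 Extensions

Our lower bounds need no complexity assumption, but they apply only to the stated classes of algorithms. Theorems 4–6 do not cover algorithms that read the large sets directly. Theorem 7 does not cover algorithms that accept a smaller packing in order to help a later phase. Its lower bound for $\mathrm{MAX}_4$ holds for any final phase, since only disjoint pairs remain. The other three use a worst-case execution on the small sets.

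Three questions remain. The first is to close the gap of less than $0.02$ in Theorem 5. The second is to find the best black-box ratio on general instances when $\ell>1$. For example, our lower bound does not account for the additional $47/60$ that the algorithm of [1] pays for small sets. The third is whether Theorem 4 remains true with a linear number of calls. Our argument stops there, because each call may expose a column.
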